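# Clustering and variable selection in function-on-scalar regression on any network: a polynomial-time method and a low-degree lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Each of the $n$ vertices of a weighted network supplies one response curve and $p$ Gaussian covariates with unknown, well-conditioned covariance; the errors are Gaussian. The vertices form unknown groups of size at least $m$ with small boundary. Each group has at most $s$ nonzero coefficient functions, with squared norms at least of order $1/s$ relative to the response variance. We introduce a graph invariant $\Psi$, the pooling index. A polynomial-time procedure selects exactly the active covariates when $m\gtrsim s$ and $k\Psi\gtrsim s^2$, up to logarithms, where $k$ is the effective rank of the curves. This holds on every network and for any number of groups. With boundedly many separated groups of comparable size and small noise, the procedure also recovers every label and every group's support. Conversely, for $k\le s$, $p\ge s^2$ and $m\le n/10$, low-degree polynomials cannot detect the signal in the worst case when $k\Psi\ll s^2$. The two bounds evaluate $\Psi$ at group sizes differing by a constant factor and at boundary levels differing by a factor $O(\log^2 n)$.

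**Keywords:** function-on-scalar regression; network data; variable selection; expander decomposition; low-degree polynomials

**Mathematics Subject Classification:** 62R10, 62J07, 62H30, 68Q17

## 1. Introduction

Function-on-scalar regression explains a curve by scalar predictors, and sparse estimation is well developed when all subjects share their coefficients [2]. For heterogeneous subjects, the network Lasso [3] and spatially clustered regression [4] assign a coefficient vector to each vertex of a graph and fuse neighbors. Sha and Li [1] combined these ideas in the network function-on-scalar Lasso (NFL). They aim to find the groups and the relevant predictors from one curve per subject, and they leave selection consistency open.

Existing theory does not determine when this aim is attainable. Guarantees for the network Lasso rest on sufficient conditions specific to that estimator [5, 6]. The error bound of [1] uses a restricted eigenvalue condition that no design with two or more covariates satisfies (Remark 1).

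There is also a computational obstacle. Without the graph, the model is a mixture of $s$-sparse regressions. About $s$ observations identify such a mixture, but statistical query bounds [7], reductions [8] and low-degree bounds [9] indicate that efficient algorithms need about $s^2$ in the worst case. The closest work, by Arpino and Venkataramanan [9], treats two scalar regressions with independent covariates. It reaches a nearly linear sample size when the coefficients do not cancel on average. Batches known to share a coefficient also help [10, 11]. A network, however, certifies no batch, since any edge may cross a boundary. Small-boundary alternatives have been studied for detection in Gaussian noise [12], without a regression design.

Consider the air-quality application of [1]. Counties of one type may form many scattered patches, each too small to support a regression, and a predictor may have opposite effects in different types. How much of the computational obstacle does the map remove? How much is removed by observing curves instead of scalars? Our contributions, for Gaussian covariates and errors, are as follows.

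1. We define a pooling index $\Psi$ for every weighted graph. Under a minimum-signal condition, we prove exact variable selection in polynomial time when $m\gtrsim s$ and $k\Psi\gtrsim s^2$, up to logarithms (Theorem 1). The design covariance need only be well conditioned. Groups may be numerous and disconnected, and their effects may cancel.
2. For boundedly many separated groups of comparable size and small noise, we recover the partition, the group supports and the oracle estimator (Theorem 2). Exhaustive search achieves this from nearly linear samples without the graph.
3. For $k\le s$, $p\ge s^2$ and $m\le n/10$, we prove a low-degree lower bound on every graph (Theorem 3). It matches the condition $k\Psi\gtrsim s^2$ up to logarithms and the change in the arguments of $\Psi$ shown in (2.3).

These results concern the model of [1] and a new estimator. They make no claim about the minimizer of the NFL objective.

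Section 2 defines the model and the index. Section 3 gives the theorems and algorithms, Section 4 treats specific networks, and Section 5 concludes. All proofs are in the Appendix.

## 2. Network function-on-scalar model

### 2.1. Preliminaries

Let $\mathcal H=L^2[0,1]$. For $\theta\in\mathcal H^p$ and $x\in\mathbb R^p$, write $x^\top\theta=\sum_dx_d\theta_d$, $\|\theta\|^2=\sum_d\|\theta_d\|^2$ and $\|\theta\|_{\rm op}=\sup_{\|x\|=1}\|x^\top\theta\|$. The subscript HS denotes the Hilbert–Schmidt norm. We observe

$$y_i=x_i^\top\beta^i+\varepsilon_i,\qquad i\in V=\{1,\dots,n\},\tag{2.1}$$

where $\beta^i\in\mathcal H^p$ is deterministic and $n,p\ge2$. The *groups* are the level sets of $i\mapsto\beta^i$. The active set is $S=\{d:\beta^i_d\ne0\text{ for some }i\}$.

A known graph on $V$ has symmetric weights $\omega_{ij}\ge0$. Let $\omega(A,B)$ be the total weight between disjoint sets, and put $\omega(\partial A)=\omega(A,V\setminus A)$. For $\phi>0$, call $A$ a *$\phi$-set* if $\omega(\partial A)\le\phi|A|$. A disjoint union of $\phi$-sets is a $\phi$-set.

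### 2.2. The pooling index

Let $M(\ell,\phi)$ be the largest number of vertices covered by disjoint $\phi$-sets, each of size at most $\ell$. For $0<m\le n$, define

$$\Psi(m,\phi)=\min\Big\{\ell^2+\frac{m^2\ell}{M(\ell,\phi)}:\ \ell\in\mathbb N,\ M(\ell,\phi)\ge m\Big\}.\tag{2.2}$$

The choice $\ell=n$ is always feasible. The index is small when a group can be assembled from small fragments hidden among many similar ones. If $m\asymp n$, then $\Psi\asymp n\ell_*$, where $\ell_*$ is the smallest feasible $\ell$. Our two bounds use

$$\Psi^+=\Psi(m/4,\phi^+),\qquad \Psi^-=\Psi(10m,\phi),\qquad \phi^+=C_1\phi\log^2n,\tag{2.3}$$

where $C_1$ is a sufficiently large absolute constant.

## 3. Theoretical properties and computation

### 3.1. Statistical guarantees

**Assumption 1.** The $x_i$ are independent $N(0,\Sigma)$ vectors, with $\Sigma$ unknown and $\kappa^{-1}I\preceq\Sigma\preceq I$. The errors are independent centered Gaussian elements, independent of the design, with unknown and possibly unequal covariances. For some $k\ge1$, the covariance $\Gamma_i$ of each $y_i$ satisfies $\operatorname{tr}\Gamma_i\le1$ and $\|\Gamma_i\|_{\rm HS}^2\le1/k$.

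**Assumption 2.** Every group with a nonzero coefficient vector is a $\phi$-set with at least $m$ members.

**Assumption 3.** Each $\beta^i$ has at most $s$ nonzero entries. Each nonzero entry has norm at least $\rho=\gamma/\sqrt s$, where $0<\gamma\le1$.

The next assumption is used only for clustering.

**Assumption 4.** There are $K$ groups, each of size at least $m\ge\tau n$. The difference $\Delta$ of the coefficient vectors of any two groups satisfies $\|\Delta\|\ge\gamma$ and $\|\Delta\|^2\ge r\|\Delta\|_{\rm op}^2$, where $r\ge1$. The error covariance is constant within groups, and $\mathbb E\|\varepsilon_i\|^2\le\sigma^2$.

**Remark 1.** *Assumption 5 of [1] fails whenever $p\ge2$. Choose $(a_1,a_2)\ne0$ with $a_1x_{11}+a_2x_{12}=0$, and $f\ne0$ in $\mathcal H$. Give subject 1 the coefficients $(a_1f,a_2f,0,\dots,0)$ and give all others zero. The block-diagonal design annihilates this vector. Yet it lies in the restricted cone indexed by its largest entry.*

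**Remark 2.** *The trace bound fixes the scale, and $k=r=1$ is always allowed. A unit-variance response spread equally over $k$ principal components has $\|\Gamma_i\|_{\rm HS}^2=1/k$.*

Fix $0<\delta<1/2$ and put $L=\log(np/\delta)$. The algorithms receive $\delta$ and the numerical parameters in the assumptions. They access the curves through their Gram matrix, and running time counts real arithmetic operations.

**Theorem 1.** *Under Assumptions 1–3, there is a constant $C=C(\kappa)$ such that, if*

$$m\rho^2\ge CL^5\qquad\text{and}\qquad \rho^2\sqrt{k\Psi^+}\ge CL^{11},\tag{3.1}$$

*then Algorithm 2 returns $S$ with probability at least $1-\delta$. Its running time is polynomial in $n$ and $p$.*

For fixed $\gamma$, (3.1) reads $m\gtrsim sL^5$ and $k\Psi^+\gtrsim s^2L^{22}$. The logarithmic powers have not been optimized.

The *oracle estimator* is least squares within each true group on that group's true support.

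**Theorem 2.** *There are $c,C>0$, depending only on $\kappa,\tau,\gamma$, with the following property. Suppose Assumptions 1–4 hold and*

$$\sigma\le cL^{-1/2}(\delta/n)^{1/r}.\tag{3.2}$$

*(a) If (3.1) holds with this $C$, Algorithms 2 and 3 return the true partition, every group's support and the oracle estimator with probability at least $1-\delta$. The time is polynomial for fixed $\kappa,\tau,\gamma$.*

*(b) If $n\ge CsL^{11}$, an exhaustive search that ignores the network has the same statistical guarantee.*

A group needs at least $s$ members to determine $s$ coefficient functions, even without noise. The first condition in (3.1) is therefore necessary for estimation, up to logarithms. The next theorem addresses the second condition.

**Theorem 3.** *Fix any weighted graph, integers $k\le s$, $p\ge s^2$ and $1\le m\le n/10$, and any $\phi>0$ and $\gamma\in(0,1]$.*

*(a) There are a model $\mathbb P_0$ with $S=\emptyset$ and a mixture $\mathbb P_1$ of models with $|S|=s$ having the following properties. All these models satisfy Assumptions 1–3 with $\Sigma=I$, and their curves lie in a known $k$-dimensional space. For an absolute constant $C$, if*

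$$\epsilon_D:=CD^3\rho^2\sqrt{k\Psi^-}\le\tfrac12,$$

*then every polynomial $f$ of degree at most $D$ in the data satisfies*

$$(\mathbb E_1f-\mathbb E_0f)^2\le2\epsilon_D\operatorname{Var}_0f.\tag{3.3}$$

*(b) Suppose also that $m\ge\tau n$, $n\ge CsL$ and $\gamma^2=1-\sigma^2$ with $0\le\sigma\le c$, where all constants may now depend on $\tau$. Then the pair can be chosen so that the models in $\mathbb P_1$ also satisfy Assumption 4 with $r=k$. Any procedure returning the oracle estimator with $\mathbb P_1$-probability at least $1-\delta$ then yields, in polynomial additional time, a test with both error probabilities at most $2\delta$.*

In (a), any procedure that selects $S$ distinguishes the two laws. Inequality (3.3) is unconditional, and $f$ may depend arbitrarily on the graph. It is the usual low-degree evidence of hardness [13], and is not a lower bound for all polynomial-time algorithms.

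For example, take $m\asymp n\gtrsim sL^{11}$ in the setting of (b), with noise satisfying (3.2). If $k\Psi^-\le s^{2-a}$ for some $a>0$, exhaustive search succeeds, while polynomials of degree $o(s^{a/6})$ fail.

### 3.2. Computational implementation

#### 3.2.1. Decomposition of the network

We use the theorem of Leighton and Rao [14]. Given a vertex set $P$ with $|P|\ge2$, one can find in polynomial time a set $B\subset P$, with $1\le|B|\le|P|/2$, that minimizes $\omega(B,P\setminus B)/|B|$ among such sets up to a factor $\alpha=O(\log n)$.

Recursive cutting is classical [15], and the improvement in step 2 follows the idea of [16]. Here it lets us control the cut edges inside each unknown group separately.

**Algorithm 1 (decomposition).** Start with the block $V$.

1. For a block $P$ with $|P|\ge2$, compute $B$ as above. Declare $P$ final if $\omega(B,P\setminus B)\ge16\alpha\phi|B|$. Singletons are final.
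2. Otherwise, let $B^*$ minimize $g(B')=\omega(B',P\setminus B')-16\alpha\phi|B'|$ over $B'\subseteq B$. Recurse on $B^*$ and $P\setminus B^*$.
3. Retain a final block $P$ if
$$\min_{P'\subseteq P}\{\omega(\partial P')+\phi^+|P\setminus P'|\}\le\phi^+|P|/2.$$
4. For $\ell=1,2,4,\dots,2^{\lceil\log_2n\rceil}$, let the *layer* $\mathcal L_\ell$ consist of the retained blocks with $\ell/2<|P|\le\ell$.

Both minimizations are minimum-cut problems. Since $g(B)<0=g(\emptyset)$, the set $B^*$ is nonempty.

#### 3.2.2. Variable selection

Put $R_0=\lceil2\kappa L\rceil$, $q=1/(3R_0+3)$, $\nu=k^{-1/2}$ and $\eta=c_0\rho$. Assign the subjects independently and uniformly to $1/q$ folds.

The procedure $\mathrm{Test}(d,A)$, for $d\notin A$, uses three folds. On the first, regress covariate $d$ on the covariates in $A$ by least squares, obtaining $\hat b$. On the second, compute the mean square $\hat v$ of $x_{id}-\hat b^\top x_{iA}$. On the third, called $I$, set $w_i=(x_{id}-\hat b^\top x_{iA})/\sqrt{\hat v}$ and form

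$$Z_P=\sum_{i\in P\cap I}w_iy_i,\qquad U_P=Z_P\otimes Z_P-\sum_{i\in P\cap I}y_i\otimes y_i,$$

$$T_P=\sum_{i\ne j\in P\cap I}w_iw_j\langle y_i,y_j\rangle,\qquad T_\ell=\sum_{P\ne P'\in\mathcal L_\ell}\langle U_P,U_{P'}\rangle_{\rm HS}.$$

Squared block sums appear in [10], and removing the diagonal follows [17]. The tensor square prevents cancellation between blocks with opposite effects. Define the thresholds

$$t_\ell=\max\{(q\ell\eta/8)^2,\ C_2L^4\ell\nu\},\qquad u_\ell=\frac{q^2m\ell\eta^2}{512L}.$$

A layer is *eligible* if $t_\ell=C_2L^4\ell\nu$ and $u_\ell\ge C_3L^8\ell\nu|\mathcal L_\ell|^{1/2}$. The test *rejects* if $T_P\ge t_\ell/2$ for some $\ell$ and $P\in\mathcal L_\ell$, or if $T_\ell\ge u_\ell^2/2$ for some eligible layer. The constants depend only on $\kappa$. We take $c_0$ small, and then $C_2$, $C_3$ and the constant in (3.1) large, in that order.

**Algorithm 2 (selection).**

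1. Run Algorithm 1 and set $A=\emptyset$.
2. Repeat $R_0$ times: using three fresh folds, run $\mathrm{Test}(d,A)$ for all $d\notin A$, and then add every rejected $d$ to $A$.
3. Using the last three folds, return those $d\in A$ for which $\mathrm{Test}(d,A\setminus\{d\})$ rejects.

#### 3.2.3. Clustering

This stage adapts spectral initialization with a grid [19] and robust $L^1$ regression [20]. Put $R=10K^2$ and $n_0=\lceil\tau n/4\rceil$, and let $\eta_1$ be a small constant.

**Algorithm 3 (clustering).** Keep only the selected covariates, with sample second-moment matrix $\hat\Sigma$. Split the subjects into two halves by fair coins. Perform steps 1–4 on each half $I$.

1. Project the curves to $\tilde y_i=\sum_jg_j\langle y_i,e_j\rangle$, where $(e_j)$ is an orthonormal basis and the $g_j$ are independent standard normals. Given the data, this is a Gaussian draw whose covariance is the Gram matrix. Compute the leading $K$-dimensional eigenspace $E$ of
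$$G=\hat\Sigma^{-1}\Big\{\sum_{i\in I}\cos(\tilde y_i/R)(\hat\Sigma-x_ix_i^\top)\Big\}\hat\Sigma^{-1}.$$
If fewer than $K$ covariates remain, let $E$ be the whole space.
2. For each $v$ in an $\eta_1$-net of the ball of radius $R\sqrt\kappa$ in $E$, let $J_v\subset I$ index the $n_0$ smallest values of $|\tilde y_i-x_i^\top v|$. Add to a list a minimizer of $\sum_{i\in J_v}\|y_i-x_i^\top\theta\|$.
3. Run steps 1–2 independently $\lceil20L\rceil$ times. From the combined list, choose $\hat\theta_1,\dots,\hat\theta_K$ minimizing $F=\sum_{i\in I}\min_a\|y_i-x_i^\top\hat\theta_a\|$.
4. Assign each subject of the other half to the fit with the smallest residual.
5. Match the two sets of fits by distance. Run least squares in each resulting group, delete coefficients of norm below $\rho/2$, and refit.

We may take $\sigma$ equal to the bound in (3.2). It then suffices to solve the convex problems in step 2 to additive accuracy $n\sigma$.

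## 4. Examples

Take $m=\tau n$ with fixed $\tau\le1/20$, and fix $\gamma$. Table 1 gives the sample size at which $k\Psi\asymp s^2$. In each row, $\Psi^+$ and $\Psi^-$ agree up to logarithms. The requirement $n\gtrsim s$ applies in addition.

**Table 1.** Thresholds for unit edge weights, up to logarithms.

| Network | $\Psi$ | Threshold for $n$ |
|---|---|---|
| No edges | $n$ | $s^2/k$ |
| Disjoint cliques of size $\ell_0$, with $\phi^+<1/n$ | $n\ell_0$ | $s^2/(k\ell_0)$ |
| Grid of fixed dimension $g$, with $Cn^{-1/g}\le\phi\le1$ | $n\phi^{-g}$ | $s^2\phi^g/k$ |

The first two rows follow directly from (2.2). On the grid, cubes of side $\lceil2g/\phi\rceil$ are $\phi$-sets, and disjoint ones cover at least half the vertices. Conversely, $\omega(\partial P)\ge c|P|^{1-1/g}$ whenever $|P|\le n/2$ [21]. Hence every nonempty $\phi$-set has at least $c'\phi^{-g}$ vertices.

A bounded-degree network can therefore give a polynomial gain. With $k=1$ and $n=s^{3/2}$, it suffices on a path that the groups form runs of average length $\sqrt s$, up to logarithms. A run of that length is far too short to estimate $s$ coefficients.

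## 5. Conclusions

Under Assumptions 1–3, the product $k\Psi$ governs efficient variable selection on every network, in the sense of Theorems 1 and 3. For a few large, separated groups with small noise, Theorem 2 shows that the gain in sample size from the network is computational, up to logarithms.

Three questions remain open: removing the logarithmic slack in $\phi$, clustering a growing number of groups, and allowing non-Gaussian designs.

## Appendix

"With high probability" (w.h.p.) means with probability at least $1-e^{-10L}$. We intersect $O(n^2p)$ such events, at a total cost below $\delta/2$. Constants $c,C$ may change from line to line and have the dependence allowed by the theorem being proved.

We use Bernstein's inequality, the Vapnik–Chervonenkis (VC) inequality and the standard bounds for Gaussian matrices [23]. A centered Gaussian element $g$ satisfies $\|g\|^2\le CL\,\mathbb E\|g\|^2$ w.h.p. We also use hypercontractivity [22, Chapter 5]: a Gaussian polynomial $f$ of degree at most $b$ satisfies $\|f\|_{L^a}\le(a-1)^{b/2}\|f\|_{L^2}$ for $a\ge2$.

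### Part 1. The decomposition

**Lemma 1.** *For every $\phi$-set $Q$ with $|Q|\ge m$, there are a layer $\mathcal L_\ell$ and a family $\mathcal F\subseteq\mathcal L_\ell$, with union $W$, such that*

$$|W|\ge\frac m{8L},\qquad |W\setminus Q|\le\frac{|W|}4,\qquad \ell^2+\frac{m^2}{4|\mathcal L_\ell|}\ge\Psi^+.$$

*Proof.* By the approximation guarantee, every cut of a final block has weight at least $16\phi$ times the size of its smaller side. Summing over final blocks gives

$$\sum_P\min\{|P\cap Q|,|P\setminus Q|\}\le|Q|/16.$$

Thus the blocks with $|P\setminus Q|>|P|/4$ contain at most a quarter of $Q$.

At a split, the inequality $g(B^*)\le g(B^*\setminus Q)$ rearranges to

$$\omega(B^*\cap Q,P\setminus B^*)\le\omega(B^*\cap Q,B^*\setminus Q)+16\alpha\phi|B^*\cap Q|.$$

The left side includes all edges inside $Q$ cut at this split. The right side is at most $\sum_{i\in B^*\cap Q}\{\omega(\{i\},V\setminus Q)+16\alpha\phi\}$. A vertex belongs to $B^*$ at most $\log_2n$ times, because $|B^*|\le|P|/2$. Therefore

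$$\sum_P\omega(\partial(P\cap Q))\le\{1+2(1+16\alpha)\log_2n\}\phi|Q|\le\phi^+|Q|/16.$$

The blocks with $\omega(\partial(P\cap Q))>\phi^+|P\cap Q|/4$ thus contain at most another quarter of $Q$. Call the blocks in neither class *faithful*. They contain at least half of $Q$. Each is retained, as the choice $P'=P\cap Q$ shows.

Let $\ell_0$ be the smallest dyadic size such that faithful blocks of size at most $\ell_0$ contain at least a quarter of $Q$. Their intersections with $Q$ are $\phi^+$-sets, so $M(\ell,\phi^+)\ge m/4$ for all $\ell\ge\ell_0$. Faithful blocks in layers $\ell\ge\ell_0$ also contain at least a quarter of $Q$. There are at most $2L$ layers. Hence the faithful blocks of one such layer give a family $\mathcal F$ with the first two properties.

Finally, for any retained $P$, the minimizer in step 3 has $|P'|\ge|P|/2$ and $\omega(\partial P')\le\phi^+|P'|$. Thus $M(\ell,\phi^+)\ge\ell|\mathcal L_\ell|/4$. Substitution in (2.2) gives the third property. ∎

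### Part 2. A concentration inequality

**Lemma 2.** *Let $\xi_1,\dots,\xi_N$ be independent Hilbert-valued Gaussian polynomials of degree at most $b\le4$, with $\|\mathbb E\,\xi_j\otimes\xi_j\|_{\rm HS}\le v$. Put $\mu=\sum_j\mathbb E\xi_j$ and $T=\sum_{j\ne j'}\langle\xi_j,\xi_{j'}\rangle$. If $t\ge CL^{2b}Nv$, then w.h.p.*

$$\|\mu\|^2\ge t\ \Longrightarrow\ T\ge t/2\ \Longrightarrow\ \|\mu\|^2\ge t/4.$$

*Proof.* Write $\mu_j=\mathbb E\xi_j$ and $\bar\xi_j=\xi_j-\mu_j$. Both $\|\mu_j\|^2$ and $\|\operatorname{Cov}\xi_j\|_{\rm HS}$ are at most $v$. Hence $|\mathbb ET-\|\mu\|^2|\le Nv$. The orthogonal decomposition

$$T-\mathbb ET=2\sum_j\langle\bar\xi_j,\mu-\mu_j\rangle+\sum_{j\ne j'}\langle\bar\xi_j,\bar\xi_{j'}\rangle$$

gives $\operatorname{Var}T\le8Nv\|\mu\|^2+10N^2v^2$. Hypercontractivity and Markov's inequality give $|T-\mathbb ET|\le CL^b\sqrt{\operatorname{Var}T}$ w.h.p. Thus $|T-\|\mu\|^2|\le\|\mu\|^2/4+t/8$, which proves both implications. ∎

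### Part 3. Analysis of one test

Assume (3.1), and note that $q\asymp1/L$. For each nonzero group $Q$, fix $W$ as in Lemma 1. Since $q|W|\ge CL$, Bernstein's inequality shows that w.h.p. each fold $I$ satisfies

$$|I|\ge qn/2,\qquad |I\cap W\cap Q|-|(I\cap W)\setminus Q|\ge q|W|/4.\tag{A.1}$$

Condition on a fold assignment for which (A.1) always holds.

Let $\Sigma^A$ be the conditional covariance of $x_{A^c}$ given $x_A$. Its eigenvalues lie in $[\kappa^{-1},1]$. Define the partial covariances $\zeta^i=\Sigma^A\beta^i_{A^c}$.

**Lemma 3.** *Fix $A$ with $|A|\le qn/8$, and $d\notin A$. With high probability:*

*(a) if $\max_i\|\zeta^i_d\|\ge\rho/(2\kappa)$, then $\mathrm{Test}(d,A)$ rejects;*

*(b) if it rejects, then $\sum_{i\in V}\|\zeta^i_d\|^2\ge cm\rho^2/L^3$.*

*Proof. The first two folds.* Write $w_i=a^\top x_i$, and put $\theta^i=a^\top\Sigma\beta^i$ for all $i\in V$. We claim that w.h.p.

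$$c\le\hat v\le C,\qquad |a^\top\Sigma a-1|\le\frac{CL}{\sqrt n},\qquad \max_i\|\sqrt{\hat v}\,\theta^i-\zeta^i_d\|\le\frac{CL}{\sqrt n}.\tag{A.2}$$

Let $b$ be the population regression coefficient, and let $n_1\ge4|A|$ be the size of the first fold. Given its covariates in $A$, the vector $g=\Sigma_{AA}^{1/2}(\hat b-b)$ is centered Gaussian. By the smallest singular value bound, its covariance is w.h.p. at most $16I/n_1$. Thus $\|g\|\le C$ w.h.p.

The population variance of the fitted residual is $\Sigma^A_{dd}+\|g\|^2\in[\kappa^{-1},C]$. Chi-square concentration on the second fold gives the first two claims. For the third,

$$\sqrt{\hat v}\,\theta^i-\zeta^i_d=-g^\top\,\mathbb E[\Sigma_{AA}^{-1/2}x_{iA}\,y_i].$$

The deterministic vector on the right has norm at most one by Bessel's inequality. The Gaussian norm bound completes (A.2). Now condition on these two folds, and note that $a^\top\Sigma a\le2$.

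*Block statistics.* The Gaussian fourth-moment formula gives

$$\mathbb E[w_i^2\,y_i\otimes y_i]=(a^\top\Sigma a)\Gamma_i+2\theta^i\otimes\theta^i.\tag{A.3}$$

Since $\|\theta^i\|^2\le2\|\Gamma_i\|_{\rm op}\le2\nu$, this operator has HS norm at most $6\nu$. Put $\theta_P=\sum_{i\in P\cap I}\theta^i$. Lemma 2 with degree 2 gives, for each $P\in\mathcal L_\ell$,

$$\|\theta_P\|^2\ge t_\ell\ \Longrightarrow\ T_P\ge t_\ell/2\ \Longrightarrow\ \|\theta_P\|^2\ge t_\ell/4.\tag{A.4}$$

*Layer statistics.* Call a layer *calm* if all its blocks satisfy $\|\theta_P\|^2<t_\ell$. In a calm eligible layer, the operator $B_P=\mathbb E\,Z_P\otimes Z_P+\sum_{i\in P\cap I}\Gamma_i$ satisfies

$$\|B_P\|_{\rm HS}\le\|\theta_P\|^2+7\ell\nu\le CL^4\ell\nu.$$

Let primes denote an independent copy. Then $\langle U_P,U_P'\rangle$ is a signed sum of terms $\langle f,f'\rangle^2$, where $f$ ranges over $Z_P$ and the $y_i$, and $f'$ over their copies. Each $\langle f,f'\rangle$ has degree at most four, so the $L^2$ norm of its square is at most $81\,\mathbb E\langle f,f'\rangle^2$. Summing,

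$$\|\mathbb E\,U_P\otimes U_P\|_{\rm HS}=\|\langle U_P,U'_P\rangle\|_{L^2}\le81\|B_P\|_{\rm HS}^2\le CL^8\ell^2\nu^2.$$

Put $\mu_\ell=\sum_{P\in\mathcal L_\ell}\mathbb EU_P$. By eligibility, Lemma 2 with degree 4 applies and gives

$$\|\mu_\ell\|_{\rm HS}\ge u_\ell\ \Longrightarrow\ T_\ell\ge u_\ell^2/2\ \Longrightarrow\ \|\mu_\ell\|_{\rm HS}\ge u_\ell/2.\tag{A.5}$$

By (A.3), with $i$ ranging over the members of $I$ in this layer,

$$\mu_\ell=\sum_P\theta_P\otimes\theta_P+\sum_i\theta^i\otimes\theta^i+(a^\top\Sigma a-1)\sum_i\Gamma_i.\tag{A.6}$$

There are at most $(n\ell|\mathcal L_\ell|)^{1/2}$ such members. The last term therefore has HS norm at most $CL\nu(\ell|\mathcal L_\ell|)^{1/2}\le u_\ell/4$.

*Proof of (a).* By (A.2) and the choice of $c_0$, we have $\max_i\|\theta^i\|\ge\eta$. The map $i\mapsto\theta^i$ is constant on groups and vanishes where $\beta^i=0$. Choose a group $Q$ attaining the maximum, let $e$ be the unit vector in the direction of its value, and take its $\ell,\mathcal F,W$ from Lemma 1.

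By maximality and (A.1), $\sum_{P\in\mathcal F}\langle\theta_P,e\rangle\ge\eta q|W|/4$. Since $|\mathcal F|\le2|W|/\ell$, averaging and Cauchy–Schwarz give

$$\max_{P\in\mathcal F}\|\theta_P\|\ge\frac{q\ell\eta}8,\qquad \sum_{P\in\mathcal F}\langle\theta_P,e\rangle^2\ge\frac{q^2\eta^2\ell|W|}{32}\ge2u_\ell.\tag{A.7}$$

If the layer is not calm, (A.4) gives rejection. If it is calm, the first inequality in (A.7) forces $t_\ell=C_2L^4\ell\nu$ and

$$\ell\le CL^6\nu/\rho^2\le\sqrt{\Psi^+/2}.$$

Lemma 1 then gives $|\mathcal L_\ell|\le m^2/(2\Psi^+)$. Since $u_\ell\ge cm\ell\rho^2/L^3$, condition (3.1) makes the layer eligible. Finally, (A.6) and (A.7) give $\langle\mu_\ell e,e\rangle\ge u_\ell$, and (A.5) gives rejection.

*Proof of (b).* Suppose some block has $\|\theta_P\|^2\ge t_\ell/4$. Then some $\|\theta^i\|\ge q\eta/16$, and at least $m$ subjects share this value.

Otherwise, all layers are calm and no block statistic rejects. Rejection then comes from an eligible layer, where (A.5) and (A.6) give

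$$u_\ell/4\le\sum_P\|\theta_P\|^2+\sum_i\|\theta^i\|^2\le2\ell\sum_{i\in V}\|\theta^i\|^2.$$

In both cases $\sum_{i\in V}\|\theta^i\|^2\ge cm\rho^2/L^3$. By (A.2), $\sum_i\|\zeta^i_d\|^2\ge c'm\rho^2/L^3-CL^2$. The first condition in (3.1) absorbs the last term. ∎

### Part 4. Proof of Theorem 1

The argument follows the usual analysis of forward regression; see [18]. In each round, $A$ is independent of the fresh folds, so Lemma 3 applies as long as $|A|\le qn/8$.

Let $\mathcal E_i(A)=\langle\beta^i_{A^c},\Sigma^A\beta^i_{A^c}\rangle$ be the unexplained signal variance. Then $\|\zeta^i\|^2\le\mathcal E_i(A)\le1$. By Lemma 3(b), a round adds at most $CnL^3/(m\rho^2)$ covariates. By (3.1) and induction, $|A|\le qn/8$ throughout.

Fix $i$, and let $N$ be the part of the support of $\beta^i$ outside $A$. Since $\zeta^i_N=\Sigma^A_{NN}\beta^i_N$,

$$\|\zeta^i_N\|^2\ge|N|\rho^2/\kappa^2,\qquad \|\zeta^i_N\|^2\ge\mathcal E_i(A)/\kappa.$$

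Let $B$ be the set added in this round. By Lemma 3(a), the coordinates in $N\setminus B$ carry at most a quarter of $\|\zeta^i_N\|^2$. Hence

$$\mathcal E_i(A)-\mathcal E_i(A\cup B)=\langle\zeta^i_B,(\Sigma^A_{BB})^{-1}\zeta^i_B\rangle\ge\|\zeta^i_B\|^2\ge\frac{\mathcal E_i(A)}{2\kappa}.$$

After $R_0$ rounds, $\mathcal E_i(A)\le e^{-L}<\rho^2/\kappa$. This forces $N=\emptyset$ for every $i$, so $S\subseteq A$.

In the last step, the partial covariance of $d$ given $A\setminus\{d\}$ is $\Sigma^{A\setminus\{d\}}_{dd}\beta^i_d$. It vanishes for all $i$ if $d\notin S$. It has norm at least $\rho/\kappa$ for some $i$ if $d\in S$. By Lemma 3, the output is $S$. ∎

### Part 5. Proof of Theorem 2

**Lemma 4.** *Fix $\epsilon\in(0,1)$ and suppose $n\ge C_\epsilon s'L$. With high probability, for all $J\subseteq V$ and all $\theta\in\mathcal H^p$ with at most $s'$ nonzero entries,*

$$\sum_{i\in J}\|x_i^\top\theta\|\le2\sqrt{n|J|}\,\|\theta\|,$$

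*and, if $|J|\ge\epsilon n$,*

$$\sum_{i\in J}\|x_i^\top\theta\|\ge\frac{|J|^2}{8n\sqrt\kappa}\|\theta\|.$$

*Proof.* A union bound over supports shows that every design submatrix with at most $s'$ columns has norm at most $2\sqrt n$. This gives the upper bound.

The VC inequality for slabs and the same union bound give

$$\#\{i:|x_i^\top u|\le t/\sqrt\kappa\}\le tn+\epsilon n/4$$

for all $t>0$ and all $s'$-sparse unit vectors $u$. Taking $t=|J|/(4n)$ proves the lower bound for scalar coefficients.

Apply that bound to $u=(\langle\theta_d,g\rangle)_d$, where $g$ is standard Gaussian in the span of the $\theta_d$, and average over $g$. We have $\mathbb E|x_i^\top u|=\sqrt{2/\pi}\|x_i^\top\theta\|$. Diagonalization and Jensen's inequality give $\mathbb E\|u\|\ge\sqrt{2/\pi}\|\theta\|$. The claim follows. ∎

We also need a standard small-ball bound. For independent standard normals $g_j$ and weights $\lambda_j\ge0$ with $\sum_j\lambda_j\ge r\max_j\lambda_j>0$,

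$$\mathbb P\Big(\sum_j\lambda_jg_j^2\le t^2\sum_j\lambda_j\Big)\le(\sqrt e\,t)^r,\qquad 0<t\le e^{-1/2}.\tag{A.8}$$

To see this, normalize $\max_j\lambda_j=1$ and apply the exponential Markov inequality with parameter $1/(2t^2)$, using $1+\lambda_j/t^2\ge t^{-2\lambda_j}$.

*Proof of (a).* By Theorem 1, it suffices to analyze Algorithm 3 on the deterministic set $S$, where $|S|\le Ks$ and $K\le1/\tau$. Denote the groups by $Q_a$ and their coefficients by $\beta^{(a)}$.

Use Lemma 4 with $s'=2Ks$. Choose $\epsilon$ small, then $\eta_1$ small, and then the constants of the theorem. With high probability, each half contains at least $n_0$ members of every group, and $\sum_i\|\varepsilon_i\|^2\le4n\sigma^2$.

*Step 1.* Given the projection, $\tilde y_i=x_i^\top v_a+\tilde\varepsilon_i$ on $Q_a$, with Gaussian noise. Call the projection good if

$$\operatorname{Var}\tilde y_i\le R^2,\qquad \operatorname{Var}\tilde\varepsilon_i\le R^2\sigma^2,\qquad \|v_a-v_{a'}\|\ge\gamma/R$$

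for all $i$ and $a\ne a'$. Markov's inequality and (A.8) with exponent one bound the failure probability by $2K/R^2+\binom K2\sqrt e/R<1/2$. So w.h.p. some repetition is good. Goodness does not depend on the data, and we condition on the first good projection. Then $\|v_a\|\le R\sqrt\kappa$, and w.h.p. $\sum_i|\tilde\varepsilon_i|\le2nR\sigma$.

With $\Sigma_{SS}$ in place of $\hat\Sigma$, Gaussian integration by parts shows that $G$ has mean

$$\bar G=R^{-2}\sum_a\sum_{i\in I\cap Q_a}e^{-\operatorname{Var}\tilde y_i/(2R^2)}v_av_a^\top.$$

This matrix has rank at most $K$ and dominates $cn\,v_av_a^\top$ for each $a$. The cosine is bounded, so Bernstein's inequality applies on a net of the sphere. Together with $\|\hat\Sigma-\Sigma_{SS}\|_{\rm op}\le C\sqrt{(s+L)/n}$, it gives $\|G-\bar G\|_{\rm op}\le C\sqrt{n(s+L)}$ w.h.p.

For a unit vector $u\perp E$, Weyl's inequality yields

$$cn\langle u,v_a\rangle^2\le u^\top\bar Gu\le2\|G-\bar G\|_{\rm op}.$$

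Hence, for each $a$, the net contains a point $v$ with $\|v-v_a\|\le2\eta_1$.

*Step 2.* For this $v$, comparison with $n_0$ members of $Q_a\cap I$ gives

$$\sum_{i\in J_v}|\tilde y_i-x_i^\top v|\le4n\eta_1+2nR\sigma.$$

Thus, for $a'\ne a$,

$$\sum_{i\in J_v\cap Q_{a'}}|x_i^\top(v_{a'}-v)|\le4n(\eta_1+R\sigma).$$

Since $\|v_{a'}-v\|\ge\gamma/(2R)$, Lemma 4 forces $|J_v\cap Q_{a'}|<\epsilon n$. Consequently $|J_v\setminus Q_a|\le K\epsilon n$ and $|J_v\cap Q_a|\ge\tau n/8$.

Let $\Delta$ be the fit on $J_v$ minus $\beta^{(a)}$. Optimality up to $n\sigma$ and the triangle inequality give

$$\sum_{i\in J_v\cap Q_a}\|x_i^\top\Delta\|\le\sum_{i\in J_v\setminus Q_a}\|x_i^\top\Delta\|+5n\sigma.$$

By Lemma 4, $\{\tau^2/(512\sqrt\kappa)-2\sqrt{K\epsilon}\}\|\Delta\|\le5\sigma$. The list therefore contains a point within $C\sigma$ of every $\beta^{(a)}$.

*Step 3.* The selected tuple thus has $F\le Cn\sigma$. For each $a$, one of its members attains the minimum residual on at least $n_0/K\ge\epsilon n$ subjects of $Q_a$. By Lemma 4, that member is within $C\sigma$ of $\beta^{(a)}$. Separation makes this correspondence a bijection. The list has $O(L)$ members, so the search takes polynomial time.

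*Step 4.* A subject $i\in Q_a$ in the other half is independent of the fits. With high probability, $\|\varepsilon_i\|$ and all the errors $\|x_i^\top(\hat\theta_{a'}-\beta^{(a')})\|$ are at most $C\sigma\sqrt L$. By (A.8) and $\Sigma\succeq\kappa^{-1}I$, with probability at least $1-\delta/4$,

$$\|x_i^\top(\beta^{(a)}-\beta^{(a')})\|\ge c(\delta/n)^{1/r}\qquad\text{for all }a'\ne a\text{ and }i\in Q_a.$$

Condition (3.2) now makes every assignment correct.

*Step 5.* Both sets of fits are within $C\sigma$ of the truth, so they are matched correctly. Consider least squares on $S$ within a true group. Given the design, each coefficient error is centered Gaussian, with mean square at most $C\sigma^2/n$ w.h.p. Its norm is therefore w.h.p. at most $C\sigma\sqrt{L/n}<\rho/2$. Thresholding finds the true support, and the refit is the oracle estimator.

*Proof of (b).* Minimize $F$ over all $K$-tuples of $s$-sparse vectors. The truth has $F\le2n\sigma$, so Steps 3 and 4 recover the partition. Form the graph whose components are unit-weight cliques on the groups, and choose $\phi$ with $\phi^+<1/n$. This graph has $\Psi^+\ge m^2$, so (3.1) holds when $n\ge CsL^{11}$. On the event of correct clustering it equals a deterministic graph. Theorem 1 therefore recovers $S$, and Step 5 finishes the proof. ∎

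### Part 6. Proof of Theorem 3

We combine a Hermite expansion, as in [9, 13], with a prior on disjoint sets, a standard device in combinatorial testing [24].

*The labels.* Let $\ell$ attain $\Psi^-$, and fix a family of disjoint $\phi$-sets attaining $M=M(\ell,\phi)\ge10m$. We construct labels $z\in\{0,\pm1\}^n$.

If $\ell\ge m$, take a union of these sets of size in $[m,2\ell)$, and let $z$ be its indicator.

If $\ell<m$, merge the sets greedily into bundles of size in $[\ell,2\ell)$, leaving fewer than $\ell$ vertices unused. There are $N\ge0.45M/\ell$ bundles. Put $b=\lceil m/\ell\rceil\le2m/\ell$ and $h=\lfloor N/b\rfloor\ge\max\{2,M/(10m)\}$. Form $b$ bins of $h$ bundles. Independently in each bin, choose a uniform ordered pair of distinct bundles and label them $+1$ and $-1$. All other labels are zero.

In both cases, each nonzero label class is a $\phi$-set of size at least $m$. For an independent copy $z'$, put

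$$O_1=\sum_iz_iz_i',\qquad O_2=\sum_i(z_iz'_i)^2,\qquad O=\max\{|O_1|,\sqrt{O_2}\}.$$

We claim that

$$\|O\|_{L^j}\le Cj\sqrt{\Psi^-},\qquad j\ge1.\tag{A.9}$$

In the first case, $O\le2\ell$. In the second, the bins contribute independently to $O_1$ and $O_2$. Each contribution has modulus at most $4\ell$ and is nonzero with probability at most $4/h$. Thus both variances are at most $64b\ell^2/h\le C\Psi^-$. Also $\mathbb EO_1=0$ and $\mathbb EO_2\le16b\ell/h\le C\Psi^-$. Bernstein's inequality and $1\le\ell^2\le\Psi^-$ prove (A.9).

*The coefficients.* By the Schur–Horn theorem, there is an $s\times k$ matrix $F_0$ with orthonormal columns and all squared row norms equal to $k/s$. Independently of $z$, draw a uniform $s$-subset $S$ and a Haar orthogonal $k\times k$ matrix $H$. Let $\Theta\in\mathbb R^{p\times k}$ equal $\gamma F_0H$ on the rows in $S$ and zero elsewhere. With independent standard Gaussian vectors $x_i$ and $g_i$, set

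$$\bar y_i=z_i\Theta^\top x_i+\sqrt{1-\gamma^2z_i^2}\,g_i,\qquad y_i=k^{-1/2}\sum_{a\le k}\bar y_{ia}e_a.$$

This defines $\mathbb P_1$. Each $\bar y_i$ is standard Gaussian, and each nonzero coefficient function has norm $\gamma/\sqrt s$. Hence Assumptions 1–3 hold. Define $\mathbb P_0$ by taking $z=0$.

For an independent copy $\Theta'$, let $\Lambda$ be the sum of the moduli of the eigenvalues of $\Theta^\top\Theta'$. Put $n_*=|S\cap S'|$. The nonzero eigenvalues are those of the $n_*\times n_*$ matrix of inner products between rows of $\Theta'$ and $\Theta$ indexed by $S\cap S'$. By Schur's inequality, $\Lambda$ is at most $\sqrt{n_*}$ times the Frobenius norm of this matrix.

Given the supports, each entry is distributed as $\rho^2k$ times a coordinate of a uniform unit vector in $\mathbb R^k$. Its $L^{2j}$ norm is at most $\rho^2\sqrt{2jk}$. Minkowski's inequality gives

$$\mathbb E[\Lambda^j\mid S,S']\le(n_*^{3/2}\rho^2\sqrt{2jk})^j.$$

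Moreover, $\mathbb E\binom{n_*}a\le(s^2/p)^a/a!\le1/a!$, so $\mathbb E2^{n_*}\le e$. It follows that

$$\|\Lambda\|_{L^j}\le Cj^2\rho^2\sqrt k.\tag{A.10}$$

*The Hermite expansion.* Consider one subject whose standard Gaussian vectors $x,\bar y$ have cross-covariance $A$. Let $c_{\alpha\alpha'}(A)$ be the mean of the product of orthonormal Hermite polynomials $h_\alpha(x)h_{\alpha'}(\bar y)$. The Hermite generating function gives

$$\sum_{\alpha,\alpha'}c_{\alpha\alpha'}(A)\frac{u^\alpha v^{\alpha'}}{\sqrt{\alpha!\,\alpha'!}}=e^{u^\top Av}.$$

This holds even when the joint law is singular, and only terms with $|\alpha|=|\alpha'|$ occur. The normalized monomials are orthonormal for standard complex Gaussian $u,v$. Integrating first over $u$ and then over $v$ yields the power series identity

$$\sum_{\alpha,\alpha'}t^{|\alpha|}c_{\alpha\alpha'}(A)c_{\alpha\alpha'}(A')=\mathbb E\exp(t\,v^\top A^\top A'\bar v)=\det(I-tA^\top A')^{-1}.$$

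Let $V_j$ be the sum of the squared $\mathbb P_1$-means of the orthonormal Hermite polynomials of total degree $2j$ in all the data. Odd degrees contribute zero. Writing $[t^j]$ for coefficient extraction and multiplying over subjects,

$$V_j=\mathbb E\,[t^j]\exp\Big\{\sum_{a\ge1}\frac{t^a}a\operatorname{tr}\big((\Theta^\top\Theta')^a\big)\sum_i(z_iz_i')^a\Big\}.$$

The trace has modulus at most $\Lambda^a$. The inner sum equals $O_1$ for odd $a$ and $O_2$ for even $a$. As these are integers, its modulus is at most $O^a$. The series is therefore dominated coefficientwise by $(1-tO\Lambda)^{-1}$. Since $O$ and $\Lambda$ are independent, (A.9) and (A.10) give

$$V_j\le\big(Cj^3\rho^2\sqrt{k\Psi^-}\big)^j\le\epsilon_D^j,\qquad 1\le j\le D.$$

Expanding $f$ in Hermite polynomials and applying Cauchy–Schwarz,

$$(\mathbb E_1f-\mathbb E_0f)^2\le\operatorname{Var}_0f\sum_{j=1}^DV_j\le2\epsilon_D\operatorname{Var}_0f.$$

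This proves (a).

*Proof of (b).* If $\ell\ge m$, take $z\equiv1$, so that $O\le n\le\ell/\tau$. If $\ell<m$, use $h=2$. Since $m\ell\le\Psi^-/\tau$, (A.9) persists with a constant depending on $\tau$.

Now $U=\{i:z_i\ne0\}$ is deterministic and has at least $m$ members. Its complement is empty or has at least $n-8m\ge m$ members. Multiply the curves outside $U$ by $\sigma$ under both laws. This linear map preserves (3.3), and the alternatives satisfy Assumption 4 with $r=k$.

Given an estimator $\hat\beta$, decide for $\mathbb P_1$ if it has at most three distinct coefficient vectors, each $s$-sparse, and

$$\sum_{i\in U}\|y_i-x_i^\top\hat\beta^i\|\le2n\sigma.$$

Under $\mathbb P_1$, the oracle estimator passes w.h.p., because its residual sum of squares is at most $\sum_i\|\varepsilon_i\|^2\le4n\sigma^2$.

Under $\mathbb P_0$, the vectors $(x_i,\bar y_i)$, $i\in U$, are independent standard Gaussians in $\mathbb R^{p+k}$. Any output of the required form uses one coefficient vector on at least a third of $U$. There the residual is a linear function of at most $s+k\le2s$ coordinates, with coefficient norm at least one. Lemma 4 for this augmented design shows that w.h.p. every such output has residual sum at least $|U|/72\ge\tau n/72>2n\sigma$. Both error probabilities are therefore at most $2\delta$. ∎

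## References

1. S. Sha, Y. Li, Simultaneous clustering and optimization in function-on-scalar regression, *AIMS Math.*, **10** (2025), 17518–17542.
2. R. F. Barber, M. Reimherr, T. Schill, The function-on-scalar LASSO with applications to longitudinal GWAS, *Electron. J. Stat.*, **11** (2017), 1351–1389.
3. D. Hallac, J. Leskovec, S. Boyd, Network Lasso: Clustering and optimization in large graphs, *Proc. KDD*, 2015, 387–396.
4. F. Li, H. Sang, Spatial homogeneity pursuit of regression coefficients for large datasets, *J. Am. Stat. Assoc.*, **114** (2019), 1050–1062.
5. A. Jung, N. Tran, Localized linear regression in networked data, arXiv:1903.11178.
6. S. Yagishita, J. Gotoh, Pursuit of the cluster structure of network Lasso: Recovery condition and non-convex extension, arXiv:2012.07491.
7. J. Fan, H. Liu, Z. Wang, Z. Yang, Curse of heterogeneity: Computational barriers in sparse mixture models and phase retrieval, arXiv:1808.06996.
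8. M. Brennan, G. Bresler, Reducibility and statistical-computational gaps from secret leakage, arXiv:2005.08099.
9. G. Arpino, R. Venkataramanan, Statistical-computational tradeoffs in mixed sparse linear regression, arXiv:2303.02118.
10. L. Ramesh, C. R. Murthy, H. Tyagi, Sample-measurement tradeoff in support recovery under a subgaussian prior, arXiv:1912.11247.
11. W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh, Meta-learning for mixed linear regression, *Proc. ICML*, 2020.
12. J. Sharpnack, A. Rinaldo, A. Singh, Changepoint detection over graphs with the spectral scan statistic, arXiv:1206.0773.
13. D. Kunisky, A. S. Wein, A. S. Bandeira, Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio, arXiv:1907.11636.
14. T. Leighton, S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, *J. ACM*, **46** (1999), 787–832.
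15. R. Kannan, S. Vempala, A. Vetta, On clusterings: Good, bad and spectral, *J. ACM*, **51** (2004), 497–515.
16. K. Lang, S. Rao, A flow-based method for improving the expansion or conductance of graph cuts, *Proc. IPCO*, 2004.
17. S. X. Chen, Y.-L. Qin, A two-sample test for high-dimensional data with applications to gene-set testing, *Ann. Stat.*, **38** (2010), 808–835.
18. A. Das, D. Kempe, Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection, *Proc. ICML*, 2011.
19. X. Yi, C. Caramanis, S. Sanghavi, Alternating minimization for mixed linear regression, *Proc. ICML*, 2014.
20. S. Karmalkar, E. Price, Compressed sensing with adversarial sparse noise via L1 regression, *Proc. SOSA*, 2019.
21. B. Bollobás, I. Leader, Edge-isoperimetric inequalities in the grid, *Combinatorica*, **11** (1991), 299–314.
22. S. Janson, *Gaussian Hilbert spaces*, Cambridge University Press, 1997.
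23. R. Vershynin, *High-dimensional probability*, Cambridge University Press, 2018.
24. L. Addario-Berry, N. Broutin, L. Devroye, G. Lugosi, On combinatorial testing problems, *Ann. Stat.*, **38** (2010), 3063–3092.
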